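\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\dee}{\mathrm{d}}
\DeclareMathOperator{\pr}{Pr}
\DeclareMathOperator{\E}{E}

\title{\bf Consistency of empirical Bayes post-selection inference:
a~short self-contained proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence sets for selected signals can be shortened by letting a prior
decide how the error rate is split between two tails. Woody, Padilla and Scott
showed that, when the prior is estimated by predictive recursion, the estimated
split converges to the optimal one. Their proof imports a consistency theorem
for the recursion, which rests on two martingale decompositions, and adds a
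covering argument for a possibly discontinuous objective. We replace both parts
by one short elementary proof. The objective is in fact continuous, and the
convergence required of the recursion follows by summing a single entropy
inequality in expectation. No martingale convergence theorem and no earlier
result on predictive recursion is used. The proof dispenses with four of the
original hypotheses, and it gives almost sure convergence for any selection
region.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper gives a short proof of the main theorem of \citet{Woody}, on
empirical Bayes inference after selection. The data are $y_i\sim f(y_i;\theta_i)$,
and a confidence set for $\theta_i$ is reported only if $y_i$ falls in a region
$S$. Valid sets come from inverting tests that condition on this event
\citep{Fithian}. Building on \citet{Pratt} and \citet{YuHoff}, Woody et al.\
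choose the tail probabilities of these tests to minimize expected size under a
prior, and estimate that prior by the predictive recursion of \citet{Newton}.
Their theorem says that the estimated choice approaches the choice of an oracle
who knows the prior.

The only proof we know of is the original one, which has two parts. The first
is Theorem~2 of \citet{TMG}, on convergence of the estimated marginal density.
That result extends \citet{GhoshTokdar}. It is proved by following two
Kullback--Leibler divergences, one between priors and one between marginals.
Each is split into a martingale, a drift and a remainder, and the six series are
shown to converge. Later treatments \citep{MartinTokdar,DixitMartin} cover more
models and rely on the Robbins--Siegmund theorem; see \citet{Martin} for a
survey. The second part is a Wald-type covering argument, with separate cases
for the points where the objective might jump.

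Three observations shorten this route. (i)~The objective has no jumps, so the
second part reduces to the usual argument for a continuous function on a compact
interval \citep[cf.][Theorem~5.7]{vdV}. (ii)~Only total variation convergence of
the marginal is needed, and one update changes that distance by at most the
weight of the update. This bound replaces the whole analysis of the second
divergence. (iii)~The first divergence need not be shown to converge. It is
enough to telescope its expectation, so no martingale is needed there either.
The resulting proof uses only the inequalities of Jensen and Pinsker and basic
measure theory.

The individual devices have precedents. Our one-step inequality is a version of
the expansion in Eq.~(5) of \citet{TMG}. With an arbitrary comparator, it is
familiar from online learning, where the same recursion is called Prod or
Soft-Bayes \citep{CMS,Orseau}. Priors that are only weak limits of those the
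recursion can reach were treated by \citet{MartinTokdar}. Comparing with an
earlier iterate, or with a sublevel set, is a known technique for stochastic
gradient methods \citep[e.g.][]{ShamirZhang,Beretta}. The passage from a
weighted sum to a limit is a form of a lemma of \citet{AIS}. Our contribution is
observation~(i) and the combination of these devices, each of which is proved
below in the form used.

\section{Selection-adjusted confidence sets}
\label{sec:setup}

\subsection{The spending function for a known prior}

Let $f(y;u)$ be a jointly measurable family of densities on $\mathbb R$, indexed
by $u$ in a Borel set $\Theta\subset\mathbb R$. A prior is a probability measure
$\nu$ on $\Theta$, and its marginal density is
$m_\nu(y)=\int f(y;u)\,\nu(\dee u)$. The true prior is $\pi$, and $m=m_\pi$.
Under joint selection, pairs $(\theta_i,y_i)$ are drawn independently and kept
when $y_i\in S$. The retained observations then have density
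\[
 m_S(y)=m(y)\mathbf 1(y\in S)/\pr(S),\qquad \pr(S)=\int_S m .
\]

Fix $\alpha\in(0,1)$ and $\theta\in\Theta$. Let $f_S$ be the density
$f(\cdot;\theta)$ conditioned on $S$, let $F_S$ be its distribution function,
and let $F_S^{-1}(p)=\inf\{y:F_S(y)\ge p\}\in[-\infty,\infty]$. For $w\in[0,1]$,
the test that spends a fraction $w$ of its level in the lower tail accepts on
\[
 A_w=\{y: F_S^{-1}(\alpha w)\le y\le F_S^{-1}(\alpha w+1-\alpha)\}.
\]
The optimal spending function takes at $\theta$ a value in $\Omega_0$, the set
of minimizers over $[0,1]$ of
\begin{equation}\label{eq:H}
 H(w)=\int_{A_w}m_S=\frac{\int_{A_w\cap S}m}{\int_S m}.
\end{equation}

\subsection{Toy example}

Take a Gaussian model with $S=\{y:|y|>t\}$. As $w$ increases, an endpoint of
$A_w$ may jump from $-t$ to $t$. This is the source of the case analysis in the
original proof. However, the interval that is jumped over contains no selected
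observations, so its $m_S$-probability is zero and $H$ does not jump.

\section{Empirical Bayes procedure}
\label{sec:eb}

\subsection{Estimating the prior and the spending function}

Let $y_1,y_2,\ldots$ be the observations set aside for estimating the prior,
which are independent with density $m$. Given an initial guess $\pi_0$ and
weights $\gamma_i\in(0,1)$, predictive recursion computes
\begin{equation}\label{eq:pr}
 \pi_i(\dee u)=\left\{1-\gamma_i+\gamma_i\,
 \frac{f(y_i;u)}{m_{\pi_{i-1}}(y_i)}\right\}\pi_{i-1}(\dee u).
\end{equation}
When the total sample size is $n$, the estimate is $\hat\pi=\pi_{k_n}$, where
$k_n\to\infty$. As in the original proof, this is the exact recursion, run once
through a growing sample. Replacing $m$ by $\hat m=m_{\hat\pi}$ in
Eq.~\eqref{eq:H} gives the estimated objective $\hat H$, whose set of minimizers
is $\hat\Omega$.

\subsection{Main consistency result}

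Appendix~\ref{sec:assumptions} lists the conditions A1--A5 of \citet{Woody}. It
also records their tacit condition A0, that the support of the initial guess
contains that of the true prior.

\begin{theorem}\label{thm:main}
Let selection be joint, with $S$ a Borel set such that $\pr(S)>0$, and assume
A0, A1, A3 and A5. For each fixed $\theta$, almost surely, $\Omega_0$ and
$\hat\Omega$ are nonempty and the following hold as $n\to\infty$.
\begin{itemize}
\item The estimated minimizers approach the true ones:
\begin{equation}\label{eq:con1}
 \sup_{\hat w\in\hat\Omega}\ \inf_{w\in\Omega_0}|\hat w-w|\to0 .
\end{equation}
\item Their objective values approach the optimum:
\begin{equation}\label{eq:con2}
 \sup_{\hat w\in\hat\Omega}H(\hat w)\to\min_{w\in[0,1]}H(w).
\end{equation}
\end{itemize}
\end{theorem}

\noindent The proof is in Appendix~\ref{sec:proof}.

Theorem~1 of \citet{Woody} is the case where $S=\{y:|y|>t\}$ and
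$f(\cdot;\theta)$ has full support. It asserts \eqref{eq:con1} in probability,
and \eqref{eq:con2} almost surely for any choice of minimizers. It also assumes
A2, A4, that $\Omega_0\ne\emptyset$, and a condition on a one-sided limit of
$H$. None of these four is needed here.

Condition A0 costs no generality. The result of \citet{TMG} invoked in the
original proof uses, in its Eq.~(7), that the Kullback--Leibler divergence of
$\pi$ from $\pi_0$ is finite. That is strictly stronger than A0, which allows,
for example, a true prior with an atom at zero and a uniform initial guess.
Moreover, the theorem is false with no condition on $\pi_0$. Take the $N(u,1)$
model on $\Theta=[-1,1]$, with $\theta=0$, $\pi=\delta_1$ and
$\pi_0=\delta_{-1}$. The recursion never moves. The ratio $m/f(\cdot;0)$ is
strictly increasing and $\hat m/f(\cdot;0)$ is strictly decreasing, so
$\Omega_0=\{0\}$ while $\hat\Omega=\{1\}$ for every $n$.

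\section{Discussion}

The spending function depends on the prior only through probabilities of events
under the marginal, and this is why total variation suffices. We do not recover
the Kullback--Leibler convergence of the marginal proved by \citet{TMG}, which
the theorem does not require.

The argument also adapts to unbounded signals. In the $N(u,1)$ model, the
integral in A5 equals $\exp\{(u_1-u_2)^2\}$ when $u_3=u_2$. Thus A5 forces
$\Theta$ to be bounded, and excludes the two-groups Gaussian prior that
\citet{Woody} use as their leading example. Appendix~\ref{sec:additional}, which
is not needed for Theorem~\ref{thm:main}, covers that prior by changing one step
of the proof. Like the original theorem, our results do not address conditional
selection.

\appendix

\section{Assumptions for main result}
\label{sec:assumptions}

Conditions A1--A5 originate in \citet{TMG}. We list A2 and A4 only for
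comparison.
\begin{itemize}
\item[A0.] The support of $\pi$ is contained in the support of $\pi_0$.
\item[A1.] $\sum_i\gamma_i=\infty$ and $\sum_i\gamma_i^2<\infty$.
\item[A2.] Distinct priors have distinct marginals.
\item[A3.] Each function $u\mapsto f(y;u)$ is bounded and continuous.
\item[A4.] Given $\epsilon>0$ and a compact $C\subset\mathbb R$, one has
 $\int_C f(y;u)\,\dee y<\epsilon$ for all $u$ outside some compact subset of
 $\Theta$.
\item[A5.] For some finite $B$ and all $u_1,u_2,u_3\in\Theta$,
 $\int\{f(y;u_1)/f(y;u_2)\}^2f(y;u_3)\,\dee y<B$.
\end{itemize}

\section{Proof of main result}
\label{sec:proof}

We start with two consequences of A5. Taking $u_3=u_1$ shows that the densities
$f(\cdot;u)$, and hence all their mixtures, have the same null sets. So the
ratios below are defined almost everywhere with respect to $m$, and every
mixture gives $S$ positive probability. Next, Jensen's inequality gives
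$m_\nu^2\le\int f(\cdot;u)^2\nu(\dee u)$ and
$m_\mu^{-2}\le\int f(\cdot;u)^{-2}\mu(\dee u)$. Integrating A5 against
$\nu\otimes\mu\otimes\pi$ therefore yields
\begin{equation}\label{eq:B}
 \int (m_\nu/m_\mu)^2\,m\le B\qquad\text{for all priors }\nu,\mu .
\end{equation}

Write $D(\nu,\mu)=\int\log(\dee\nu/\dee\mu)\,\dee\nu\in[0,\infty]$ for the
Kullback--Leibler divergence, and put
\[
 K(\nu)=\int m\log(m/m_\nu),\qquad d_i=\tfrac12\int|m_{\pi_i}-m|\in[0,1].
\]
Here $K$ is finite by \eqref{eq:B}, and Pinsker's inequality states that
$2d_i^2\le K(\pi_i)$.

\begin{lemma}\label{lem:tv}
Under A0, A1, A3 and A5, $d_i\to0$ almost surely.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. It suffices to show that $\limsup_i d_i^2\le\epsilon$ almost
surely.

\emph{Step 1: there is a prior $\nu_*$ with $D(\nu_*,\pi_0)<\infty$ and
$K(\nu_*)\le\epsilon$.} If $D(\pi,\pi_0)<\infty$, take $\nu_*=\pi$. In general,
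consider the convex set of priors with a bounded density relative to $\pi_0$.
Its weak closure contains $\delta_u$ for every $u$ in the support of $\pi_0$, by
conditioning $\pi_0$ on small neighborhoods of $u$. By convexity and A0, it
contains $\pi$. Along a sequence of such priors $\nu$ converging to $\pi$, A3
gives $m/m_\nu\to1$ wherever $m>0$. These ratios are uniformly integrable under
$m$ by \eqref{eq:B}, so $K(\nu)\le\int(m/m_\nu-1)\,m\to0$.

\emph{Step 2: one update.} Let $\nu,\mu$ be priors with $D(\nu,\mu)<\infty$.
Draw $Y\sim m$, put $r(u)=f(Y;u)/m_\mu(Y)$, and let $\mu'=\{1+\gamma(r-1)\}\mu$
be the update of $\mu$ with weight $\gamma$. For $x\ge-\gamma$ we have
$\log(1+x)\ge x/(1+x)\ge x-x^2/(1-\gamma)$. Hence
\begin{equation}\label{eq:log}
\begin{split}
 D(\nu,\mu)-D(\nu,\mu')&=\int\log\{1+\gamma(r-1)\}\,\dee\nu\\
 &\ge\gamma\int(r-1)\,\dee\nu-\frac{\gamma^2}{1-\gamma}\int(r-1)^2\,\dee\nu .
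\end{split}
\end{equation}
By \eqref{eq:B} with a point mass in the numerator, $\E\{r(u)-1\}^2\le B+1$ for
every $u$. Also
\[
 \E\int(r-1)\,\dee\nu=\int\Big(\frac{m_\nu}{m_\mu}-1\Big)m
 \ge\int m\log\frac{m_\nu}{m_\mu}=K(\mu)-K(\nu).
\]
Therefore
\begin{equation}\label{eq:step}
 \E D(\nu,\mu')\le D(\nu,\mu)-\gamma\{K(\mu)-K(\nu)\}
 +\frac{(B+1)\gamma^2}{1-\gamma}.
\end{equation}

\emph{Step 3: summation.} Put $\nu_{-1}=\nu_*$. For $i\ge0$, let $\nu_i=\pi_i$
if $K(\pi_i)\le\epsilon$, and let $\nu_i=\nu_{i-1}$ otherwise. Then
$K(\nu_i)\le\epsilon$ for all $i$. Set $x_i=\max(d_i^2-\epsilon,0)$. Since
$d_i^2\le K(\pi_i)$, in both cases
\[
 D(\nu_i,\pi_i)\le D(\nu_{i-1},\pi_i),\qquad K(\pi_i)-K(\nu_i)\ge x_i .
\]
The pair $(\nu_i,\pi_i)$ is determined by $y_1,\ldots,y_i$. Applying
\eqref{eq:step} to it conditionally on these observations gives
\[
 \E D(\nu_{i+1},\pi_{i+1})\le\E D(\nu_i,\pi_i)-\gamma_{i+1}\E x_i
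 +\frac{(B+1)\gamma_{i+1}^2}{1-\gamma_{i+1}},
\]
where all terms are finite by induction. The last term is summable by A1, and
$D\ge0$. Telescoping shows that $\sum_i\gamma_{i+1}x_i$ has finite expectation,
so it is finite almost surely.

\emph{Step 4: from the sum to the limit.} By \eqref{eq:pr}, $m_{\pi_{i+1}}$ is a
mixture of $m_{\pi_i}$ and another density, the latter with weight
$\gamma_{i+1}$. Thus $|d_{i+1}-d_i|\le\gamma_{i+1}$, so
$|x_{i+1}-x_i|\le2\gamma_{i+1}$ and
\[
 |x_{i+1}^2-x_i^2|\le4\gamma_{i+1}x_i+4\gamma_{i+1}^2 .
\]
Almost surely the right side is summable, so $x_i$ converges. The limit is zero,
because $\sum_i\gamma_{i+1}x_i<\infty$ and $\sum_i\gamma_i=\infty$. That is,
$\limsup_i d_i^2\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $F_S$ is continuous, $F_S\{F_S^{-1}(p)\}=p$ on $[0,1]$. The symmetric
difference of $A_w$ and $A_{w'}$ therefore has $f_S$-probability at most
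$2\alpha|w-w'|$. As $m_S$ is absolutely continuous with respect to $f_S$, its
$m_S$-probability tends to zero as $w'\to w$. So $H$ is continuous, and likewise
$\hat H$. In particular $\Omega_0$ and $\hat\Omega$ are nonempty.

By the definition of $\hat H$, $\int_S\{\mathbf 1_{A_w}-\hat H(w)\}\,\hat m=0$.
Hence, for every $w$,
\[
 \pr(S)\,|H(w)-\hat H(w)|
 =\Big|\int_S\{\mathbf 1_{A_w}-\hat H(w)\}(m-\hat m)\Big|\le2d_{k_n}.
\]
It follows that every $\hat w\in\hat\Omega$ satisfies
\begin{equation}\label{eq:excess}
 0\le H(\hat w)-\min H\le 4d_{k_n}/\pr(S),
\end{equation}
and Lemma~\ref{lem:tv} gives \eqref{eq:con2}. Finally, for $\delta>0$, the
points of $[0,1]$ at distance at least $\delta$ from $\Omega_0$ form a compact
set. On it the continuous function $H-\min H$ is positive, and so is bounded
away from zero. If $d_{k_n}\to0$, then by \eqref{eq:excess} this set is disjoint
from $\hat\Omega$ for all large $n$. This proves \eqref{eq:con1}.
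\end{proof}

\section{Additional result}
\label{sec:additional}

\begin{proposition}\label{prop:unbounded}
The conclusions of Theorem~\ref{thm:main} still hold if A0, A3 and A5 are
replaced by the conditions $f>0$, $D(\pi,\pi_0)<\infty$ and
\[
 J(\pi)=\iint\frac{f(y;u)^2}{m_\pi(y)}\,\dee y\,\pi(\dee u)<\infty .
\]
\end{proposition}

\begin{proof}
All marginals are positive, so the proof of Theorem~\ref{thm:main} applies once
we know that $d_i\to0$ almost surely. Condition on $y_1,\ldots,y_i$, and take
$\nu=\pi$ and $\mu=\pi_i$ in Step~2. Put $\bar m=(m+m_\mu)/2$ and
$s(u)=f(Y;u)\,m(Y)/\bar m(Y)^2$. Since $\bar m^2\ge m\,m_\mu$, we have $s\le r$,
so the lower bound in \eqref{eq:log} holds with $s$ in place of $r$. Since
$\bar m\ge m/2$, we have $\E\int(s-1)^2\,\dee\pi\le16J(\pi)+1$. The total
variation distance from $m$ to $\bar m$ is $d_i/2$, so Pinsker's inequality
gives
\[
 \E\int(s-1)\,\dee\pi=\int\{(m/\bar m)^2-1\}\,m
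 \ge2\int m\log(m/\bar m)\ge d_i^2 .
\]
Taking unconditional expectations,
\[
 \E D(\pi,\pi_{i+1})\le\E D(\pi,\pi_i)-\gamma_{i+1}\E d_i^2
 +\frac{\{16J(\pi)+1\}\gamma_{i+1}^2}{1-\gamma_{i+1}}.
\]
Thus $\sum_i\gamma_{i+1}d_i^2<\infty$ almost surely, and Step~4 applies with
$x_i=d_i^2$.
\end{proof}

For the $N(u,1)$ model with $\pi=(1-p)\delta_0+pN(0,\tau^2)$, bounding $m$ below
by each of its two components gives
$J(\pi)\le J(\delta_0)+J\{N(0,\tau^2)\}=1+(1+\tau^2)$.
Proposition~\ref{prop:unbounded} therefore applies whenever $\pi_0$ is a
mixture, with positive weights, of $\delta_0$ and a nondegenerate Gaussian.

\begin{thebibliography}{99}

\bibitem[Alber et al.(1998)]{AIS}
Alber, Ya.~I., Iusem, A.~N. and Solodov, M.~V. (1998).
On the projected subgradient method for nonsmooth convex optimization in a
Hilbert space. \emph{Mathematical Programming} 81, 23--35.

\bibitem[Beretta et al.(2026)]{Beretta}
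Beretta, G., Cesari, T., Colomboni, R. and Paudice, A. (2026).
New bounds for the last iterate of the stochastic subgradient method.
arXiv:2606.24879.

\bibitem[Cesa-Bianchi et al.(2007)]{CMS}
Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007).
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning} 66, 321--352.

\bibitem[Dixit and Martin(2021)]{DixitMartin}
Dixit, V. and Martin, R. (2021).
Revisiting consistency of a recursive estimator of mixing distributions.
arXiv:2110.02465.

\bibitem[Fithian et al.(2014)]{Fithian}
Fithian, W., Sun, D. and Taylor, J. (2014).
Optimal inference after model selection. arXiv:1410.2597.

\bibitem[Ghosh and Tokdar(2006)]{GhoshTokdar}
Ghosh, J.~K. and Tokdar, S.~T. (2006).
Convergence and consistency of Newton's algorithm for estimating mixing
distribution. In \emph{Frontiers in Statistics}, 429--443. Imperial College
Press.

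\bibitem[Martin(2018)]{Martin}
Martin, R. (2018).
On nonparametric estimation of a mixing density via the predictive recursion
algorithm. arXiv:1812.02149.

\bibitem[Martin and Tokdar(2009)]{MartinTokdar}
Martin, R. and Tokdar, S.~T. (2009).
Asymptotic properties of predictive recursion: robustness and rate of
convergence. \emph{Electronic Journal of Statistics} 3, 1455--1472.

\bibitem[Newton(2002)]{Newton}
Newton, M.~A. (2002).
On a nonparametric recursive estimator of the mixing distribution.
\emph{Sankhy\=a A} 64, 306--322.

\bibitem[Orseau et al.(2017)]{Orseau}
Orseau, L., Lattimore, T. and Legg, S. (2017).
Soft-Bayes: Prod for mixtures of experts with log-loss.
In \emph{Algorithmic Learning Theory}. arXiv:1901.02230.

\bibitem[Pratt(1963)]{Pratt}
Pratt, J.~W. (1963).
Shorter confidence intervals for the mean of a normal distribution with known
variance. \emph{Annals of Mathematical Statistics} 34, 574--586.

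\bibitem[Shamir and Zhang(2013)]{ShamirZhang}
Shamir, O. and Zhang, T. (2013).
Stochastic gradient descent for non-smooth optimization: convergence results and
optimal averaging schemes. In \emph{International Conference on Machine
Learning}.

\bibitem[Tokdar et al.(2009)]{TMG}
Tokdar, S.~T., Martin, R. and Ghosh, J.~K. (2009).
Consistency of a recursive estimate of mixing distributions.
\emph{Annals of Statistics} 37, 2502--2522.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Woody et al.(2022)]{Woody}
Woody, S., Padilla, O.~H.~M. and Scott, J.~G. (2022).
Optimal post-selection inference for sparse signals: a nonparametric empirical
Bayes approach. \emph{Biometrika} 109, 1--16. arXiv:1810.11042.

\bibitem[Yu and Hoff(2018)]{YuHoff}
Yu, C. and Hoff, P.~D. (2018).
Adaptive multigroup confidence intervals with constant coverage.
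\emph{Biometrika} 105, 319--335.

\end{thebibliography}
\end{document}
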